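# Recovering Hidden Sparsity of Bounded Degree for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, in some unknown linear coordinates, each row of the Hessian of a real analytic function has a bounded number of nonconstant entries. We recover such structure in randomized polynomial time, in exact real arithmetic, from Hessians evaluated in an arbitrarily small ball. In particular, we compute coordinates in which the number of nonconstant entries is linear in the dimension. The recovery needs no assumption on genericity, growth or conditioning, so polynomials are included. Two global minimization methods follow. Both need a nondegenerate local minimizer, a radius for its level set and a local Lipschitz bound. If the hidden pattern also has bounded treewidth, an $\varepsilon$-global minimizer is found in time polynomial in the dimension, $1/\varepsilon$ and these bounds. For hidden lattice patterns of fixed dimension with a two-sided growth condition, polynomially many search directions give any fixed relative accuracy, up to an additive $\varepsilon$. The exponents are large.

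**Key words:** Global optimization, Hidden sparsity, Partial separability, Polynomial optimization, Treewidth

## 1. Introduction

The cost of locating a global minimum grows exponentially with the dimension unless the objective function has structure. Existing methods can be placed in three groups according to how they obtain that structure. The first group uses none. It includes the filled function methods [9, 21], which alternate local descent with an escape from the current local minimizer. The second group is given a sparsity pattern and exploits it [5, 6, 10]. The third group tries to discover a pattern that the given coordinates conceal [1, 14]. This paper belongs to the third group and starts from a question raised in the first.

We consider the problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x),$$

where $n\geq2$ and $f$ is real analytic on $\mathbb R^n$.

Zhang, Ng, Li and Tian [21] observed that refining the set of starting directions in their escape phase has exponential cost. They concluded that large problems require global structural information to identify a search direction. Their one test function of variable dimension is solved with the $2n$ coordinate directions, and its Hessian is tridiagonal in exactly those coordinates. After a general linear change of variables the landscape is the same, but the Hessian is dense and the useful directions are unknown. We ask whether they can be computed from local information.

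Let $e_1,\dots,e_n$ be an unknown basis of $\mathbb R^n$, not necessarily orthogonal, called the *hidden basis*. Distinct indices $i,j$ are joined in the graph $G$ if $e_i^T\nabla^2f(x)e_j$ is not constant. They are joined in $G^+\supseteq G$ if this function is not identically zero. Distances refer to $G$. We write $N^s[I]$ for the set of indices within distance $s$ of $I$, and $N[I]=N^1[I]$. Two assumptions are used.

**(A1)** $|N[i]|\le\Delta$ for all $i$, where $\Delta\geq2$ is known.

**(A2)** A local minimizer $x_1^*$ with positive definite Hessian $Q$ is known, together with numbers $R,L>0$. In the norm $(x^TQx)^{1/2}$, the set $\{f\le f(x_1^*)\}$ lies within distance $R$ of $x_1^*$, and $f$ is $L$-Lipschitz within distance $4R$ of $x_1^*$.

The numbers $\Delta$, $R$ and $L$ are unchanged by an invertible affine change of variables. We compute with exact real numbers. One operation is an arithmetic step, a comparison, a Gaussian or uniform random draw, the extraction of a real root of a univariate polynomial, or an evaluation of $f$ or of a second partial derivative.

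For fixed $\Delta$, the following results hold with probability one.

1. Under (A1), polynomially many operations give coordinates in which the Hessian has at most $\Delta^3n$ nonconstant off-diagonal entries (Theorem 2.1). They also give vectors $z_j$, each local in $G$, such that every difference of two Hessians is a combination of the matrices $z_jz_j^T$ (Theorem 2.2).
2. Under (A1) and (A2), $(P)$ is solved to accuracy $\varepsilon$ in $(n+LR/\varepsilon)^{O(k+1)}$ operations, where $k$ is the treewidth of $G^+$ (Theorem 3.3).
3. Under (A2) and a two-sided growth condition, hidden lattice problems of fixed lattice dimension admit a polynomial-time approximation scheme, although their treewidth is unbounded (Theorem 3.5).

The recovery problem was posed by Kim, Kojima and Toint [14], who start from a known partially separable form and apply a greedy heuristic. Ba, Melnyk, Wald and Steidl [1] work with the span of the Hessians and orthogonal transformations. They recover the connected components of the pattern with a guarantee, and then use nonconvex local optimization inside each component. Guarantees are also known for functions of few linear forms [17], sums of powers of independent linear forms [13], rotated block-separable functions [11], and polynomials satisfying design or nondegeneracy conditions [2, 8]. Deciding whether an arbitrary polynomial is equivalent to a sparse one is NP-hard [3]. To our knowledge, no polynomial-time guarantee was available even for arbitrary quartic polynomials with a hidden tridiagonal Hessian.

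Section 2 proves the recovery theorems. Section 3 derives search directions and a solution algorithm. Section 4 works out three examples, and Section 5 states what remains open.

## 2. The variation space and its properties

Only (A1) is assumed in this section. Define the *variation space* of $f$ and, for $v\in\mathbb R^n$, a subspace of it:

$$\mathcal H=\operatorname{span}\{\nabla^2f(x)-\nabla^2f(y):x,y\in\mathbb R^n\},$$

$$\mathcal H_v=\operatorname{span}\{\nabla^2f(x+tv)-\nabla^2f(x):x\in\mathbb R^n,\ t\in\mathbb R\}.$$

Put

$$E(v)=\{Hv:H\in\mathcal H\},\qquad \rho(v)=\dim E(v),\qquad V_0=\{v:\rho(v)=0\}.$$

For a subspace $W$, let $\operatorname{Sym}(W)$ be the space of symmetric matrices with range in $W$.

**Lemma 2.1.**

*(a) $\mathcal H_vu=0$ if and only if $u\perp E(v)$. In particular, $\mathcal H_v\subseteq\operatorname{Sym}(E(v))$.*

*(b) $\mathcal H=\sum_i\mathcal H_{v_i}$ for every basis $v_1,\dots,v_n$.*

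*(c) Draw $\Delta n$ points $x^{(i)}$ independently and uniformly from any ball with center $x^{(0)}$. With probability one, the matrices $\nabla^2f(x^{(i)})-\nabla^2f(x^{(0)})$ span $\mathcal H$.*

*Proof.* (a) The condition $u\perp E(v)$ says that $u^T\nabla^2f(x)v$ is constant. By integration and differentiation in $t$, this holds exactly when $u^T[\nabla f(x+tv)-\nabla f(x)]$ is independent of $x$ for every $t$. The gradient of this expression in $x$ is $[\nabla^2f(x+tv)-\nabla^2f(x)]u$.

(b) Pass from $y$ to $x$ along the basis vectors, one at a time.

(c) Suppose that the matrices drawn so far span a proper subspace of $\mathcal H$. Choose a linear functional that vanishes on them but not on $\mathcal H$. Its value at $\nabla^2f(x)-\nabla^2f(x^{(0)})$ is a nonzero analytic function of $x$, whose zero set has measure zero. The next draw therefore increases the dimension. Finally, $\dim\mathcal H\le\Delta n$ by (A1). □

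The next definitions refer to the hidden basis and are used only in the analysis. The *support* of a vector $z$ is $\{i:z^Te_i\ne0\}$. Let $W_I$ be the space of vectors with support in $I$, so that $\dim W_I=|I|$. Let $\sigma(v)$ be the union of the supports of the vectors in $E(v)$, and write $\mathcal H_l$ for $\mathcal H_{e_l}$. By the definition of $G$ and Lemma 2.1(a),

$$E(e_l)\subseteq W_{N[l]},\qquad \rho(e_l)\le\Delta,\qquad \mathcal H_l\subseteq\operatorname{Sym}(W_{N[l]}). \tag{2.1}$$

The following lemma shows that the computable number $\rho(v)$ controls the unknown set $\sigma(v)$.

**Lemma 2.2.** *Let $v\in\mathbb R^n$.*

*(a) $\sigma(v)=\{l:\mathcal H_lv\ne0\}$. Moreover, $E(v)=\sum_{l\in\sigma(v)}\mathcal H_lv$ and $\mathcal H_lv\subseteq W_{N[l]\cap\sigma(v)}$.*

*(b) $|\sigma(v)|\le\Delta^2\rho(v)$.*

*(c) For every index set $I$ there is a vector $u$ such that $\sum_{l\in I}\mathcal H_lv\subseteq E(u)\subseteq W_{N^2[I]}$.*

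*Proof.* (a) The index $l$ lies outside $\sigma(v)$ exactly when $e_l\perp E(v)$. By symmetry this means $v\perp E(e_l)$, which is equivalent to $\mathcal H_lv=0$. The other statements follow from Lemma 2.1(b) and (2.1).

(b) A ball of radius two contains at most $\Delta^2$ indices. Hence $\sigma(v)$ contains at least $|\sigma(v)|/\Delta^2$ indices at mutual distance at least three. The corresponding subspaces $\mathcal H_lv$ of $E(v)$ are nonzero and have disjoint supports.

(c) Write $v=\sum_i\alpha_ie_i$ and put $u=\sum_{i\in N[I]}\alpha_ie_i$. By (2.1), $\mathcal H_le_i=0$ for $i\notin N[l]$. Thus $\mathcal H_lu=\mathcal H_lv$ for $l\in I$. Also $E(u)\subseteq\sum_{i\in N[I]}E(e_i)\subseteq W_{N^2[I]}$. □

We now show that vectors with small $\rho$ can be described by a number of parameters independent of $n$. The idea of treating the linear dependencies as unknowns comes from Kipnis and Shamir [15]. The point here is that the resulting kernel is small for every $f$ satisfying (A1).

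Fix an integer $r\ge1$. Let $H_1,\dots,H_{r+\Delta^3}$ be independent standard Gaussian elements of $\mathcal H$. Let $Y$ be an independent Gaussian $n\times\Delta^3r$ matrix, and let $\Pi$ be the orthogonal projector onto $V_0$. Define

$$K_j(\tau)=H_{r+j}-\sum_{i=1}^r\tau_{ji}H_i\qquad(1\le j\le\Delta^3),$$

$$M(\tau)=\sum_jK_j(\tau)^2+\Pi+YY^T,\qquad \Phi(\tau,y)=\operatorname{adj}(M(\tau))\,Yy.$$

The map $\Phi$ is polynomial, of degree at most $2n$, in $2\Delta^3r$ variables.

**Lemma 2.3.** *Fix $u\perp V_0$ with $\rho(u)\le r$. With probability one, $u$ is in the image of $\Phi$.*

*Proof.* Put $\mathcal H^u=\{H\in\mathcal H:Hu=0\}$. Almost surely $H_1u,\dots,H_{\rho(u)}u$ is a basis of $E(u)$, and then

$$\mathcal H=\operatorname{span}\{H_1,\dots,H_{\rho(u)}\}\oplus\mathcal H^u .$$

Choose $\tau$ so that $K_j=K_j(\tau)$ is the component of $H_{r+j}$ in $\mathcal H^u$. Given $H_1,\dots,H_r$, the $K_j$ are independent and have densities on $\mathcal H^u$.

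We claim that $U=V_0^\perp\cap\bigcap_j\ker K_j$ almost surely has dimension at most $\Delta^3r$. The matrix obtained by stacking the $K_j$ has its largest possible rank outside a null set. It is therefore enough to exhibit one tuple in $\mathcal H^u$ for which the claim holds.

Color the indices with $\Delta^2$ colors so that indices at distance one or two have different colors. By (2.1), each $\mathcal H_l$ contains matrices $T_{l,1},\dots,T_{l,\Delta}$ whose common kernel equals that of $\mathcal H_l$. For each color and each $b\le\Delta$, add the matrices $T_{l,b}$ over all $l\notin\sigma(u)$ of that color. By Lemma 2.2(a), this gives $\Delta^3$ elements of $\mathcal H^u$.

The terms of each sum have ranges with disjoint supports. A vector $v$ in the common kernel of the sums therefore satisfies $\mathcal H_lv=0$ for all $l\notin\sigma(u)$. Such a vector lies in $V_0$ once it also satisfies $\mathcal H_lv=0$ for $l\in\sigma(u)$. These are at most $\Delta|\sigma(u)|\le\Delta^3r$ further linear conditions, which proves the claim.

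Since $Y$ is independent of $U$, the map $Y^T$ is almost surely injective on $U$. Then $M(\tau)$ is positive definite and $M(\tau)u=YY^Tu$. Hence $u=\Phi(\tau,y)$ for $y=Y^Tu/\det M(\tau)$. □

We use the following result [4, Chapter 13]. Given $s$ real polynomials of degree at most $d\ge2$ in $p$ variables, one can compute in $(sd)^{O(p)}$ operations a finite set of points that realizes every sign pattern the polynomials attain.

Call a property of pairs $(u,u')$ *admissible* if two conditions hold. It must be unchanged when elements of $V_0$ are added to $u$ and $u'$. It must also be decidable in polynomial time from the ranks of polynomially many given matrices of polynomial size, whose entries have degree at most two in $(u,u')$.

**Lemma 2.4.** *Given an admissible property, one can find a pair that has it and satisfies $\rho(u),\rho(u')\le r$, or determine that none exists. This takes $n^{O(\Delta^3r)}$ operations and is correct with probability one.*

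*Proof.* If such a pair exists, fix one in $V_0^\perp$. Draw $\Phi$ afresh. By Lemma 2.3, both vectors almost surely lie in its image.

Substitute $u=\Phi(\xi)$ and $u'=\Phi(\xi')$ into the given matrices and into the two matrices whose ranks are $\rho(u)$ and $\rho(u')$. The rank of a real matrix $X$ is determined by which coefficients of the characteristic polynomial of $X^TX$ vanish. These coefficients have degree $n^{O(1)}$ in the $4\Delta^3r$ variables $(\xi,\xi')$, and they can be computed by interpolation. Compute a point for each of their sign patterns and test it. □

The lemma also applies to properties of a single vector. It gives the first recovery theorem.

**Theorem 2.1.** *Assume (A1). With probability one, $n^{O(\Delta^4)}$ operations produce a basis $v_1,\dots,v_n$ such that $\rho(v_i)\le\Delta$ for all $i$ and at most $\Delta^3n$ of the functions $v_i^T\nabla^2f(x)v_j$, $i\ne j$, are nonconstant.*

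*Proof.* Compute $\mathcal H$ by Lemma 2.1(c), and start with a basis of $V_0$. While the chosen vectors do not span $\mathbb R^n$, some $e_l$ lies outside their span. By (2.1), Lemma 2.4 then finds a vector outside the span with $\rho\le\Delta$. This produces a basis.

Say that $u$ and $v$ *interact* if $u^THv\ne0$ for some $H\in\mathcal H$. Let $d_i$ be the number of $j\ne i$ for which $v_j$ interacts with $v_i$. Whenever possible, replace some $v_i\notin V_0$ by a vector $u$ such that $\rho(u)\le\Delta$, the vectors still form a basis, and $u$ interacts with fewer than $d_i$ of the others. These requirements are admissible, because the span of the others contains $V_0$. Each replacement reduces the number of interacting pairs, so at most $n^2$ replacements occur.

Consider the final basis. The matrix expressing the $e_l$ in this basis has a nonzero term in its determinant expansion. Hence there is a permutation $\pi$ such that, for each $i$, replacing $v_i$ by $e_{\pi(i)}$ leaves a basis. The vector $e_l$ interacts with $v_j$ exactly when $l\in\sigma(v_j)$. Since no improving replacement exists,

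$$d_i\le|\{j:\pi(i)\in\sigma(v_j)\}|.$$

This is trivially true also when $v_i\in V_0$. Summing over $i$ and using Lemma 2.2(b) gives $\sum_id_i\le\sum_j|\sigma(v_j)|\le\Delta^3n$. □

For a homogeneous polynomial of degree at least three, every nonzero Hessian entry is nonconstant, so Theorem 2.1 makes the whole Hessian sparse.

Sparsity alone is not enough for global optimization. A small set $\sigma(v)$ may consist of distant parts of $G$ (see Problem 2 in Section 4), and joining such parts can destroy small treewidth. The next theorem separates them. Put

$$\ell=8\Delta^8 .$$

**Theorem 2.2.** *Assume (A1). With probability one, $n^{O(\Delta^8)}$ operations produce vectors $z_1,\dots,z_m$ with the following properties.*

1. *The matrices $z_jz_j^T$ are linearly independent, and their span contains $\mathcal H$.*
2. *The support of each $z_j$ has at most $\Delta^3$ elements, any two of which are within distance $\ell$ in $G$.*

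*Proof.* Take the basis of Theorem 2.1. For each basis vector $v$, compute a basis of $\mathcal H\cap\operatorname{Sym}(E(v))$. Call all these matrices *initial*. They have rank at most $\Delta$, and they span $\mathcal H$ by Lemma 2.1.

Say that $(u,u')$ *splits* a matrix $H$ if $\rho(u),\rho(u')\le\Delta^5$, $E(u)\cap E(u')=\{0\}$, and

$$H=H'+H'',\qquad 0\ne H'\in\operatorname{Sym}(E(u)),\qquad 0\ne H''\in\operatorname{Sym}(E(u')). \tag{2.2}$$

The parts $H',H''$ are then unique. Moreover $\ker H=\ker H'\cap\ker H''$, so

$$\operatorname{range}H=\operatorname{range}H'\oplus\operatorname{range}H''. \tag{2.3}$$

Splitting is an admissible property. Indeed, $\operatorname{Sym}(E(u))$ is spanned by symmetrized products of vectors that are linear in $u$. Condition (2.2) says that $H$ lies in the sum of two such spaces but in neither one.

Starting from the initial matrices, use Lemma 2.4 to replace a matrix by its two parts whenever it can be split. By (2.3), each initial matrix undergoes at most $\Delta-1$ splittings. Write each final matrix as a combination of matrices $zz^T$ with $z$ in its range, and keep a maximal independent subfamily of all these $zz^T$. This gives the first property and the operation count.

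Let $H$ be a final matrix descending from the basis vector $v$. By (2.3), its range lies in $E(v)$. The union $\Omega$ of the supports of vectors in this range is therefore contained in $\sigma(v)$, and $|\Omega|\le\Delta^3$. It remains to bound the diameter of $\Omega$.

Let $\Sigma$ be the union of $\sigma(v)$ and the sets $\sigma(u),\sigma(u')$ over all splittings leading to $H$. By Lemma 2.2(b),

$$|\Sigma|\le\Delta^3+2(\Delta-1)\Delta^7\le2\Delta^8 .$$

Link two elements of $\Sigma$ when their distance is at most four. If $\Omega$ lies in one connected class of this relation, its diameter is at most $4|\Sigma|\le\ell$.

Suppose it does not. Then $\Sigma=I\cup J$, where $I$ and $J$ both meet $\Omega$ and are at distance at least five. Let $\Theta$ be the linear map that is $-1$ on $W_J$ and $+1$ on $W_{\{1,\dots,n\}\setminus J}$.

By Lemma 2.2(a), every space $E(u)$ with $\sigma(u)\subseteq\Sigma$ is spanned by vectors in $W_I$ and vectors in $W_J$. It is therefore invariant under $\Theta$. The initial ancestor $H_0$ of $H$ has range in $W_\Sigma$. It belongs to $\mathcal H$, so $e_i^TH_0e_j=0$ for $i\in I$ and $j\in J$. Hence $\Theta H_0\Theta^T=H_0$. Uniqueness in (2.2) passes this invariance to both parts at every splitting leading to $H$. Thus $\Theta H\Theta^T=H$, which means

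$$H=H_I+H_J,\qquad H_I\in\operatorname{Sym}(W_I),\quad H_J\in\operatorname{Sym}(W_J).$$

Both parts are nonzero, because $\Omega$ meets $I$ and $J$. As in (2.3), their ranges lie in that of $H$. Therefore

$$\operatorname{range}H_I\subseteq E(v)\cap W_I=\sum_{l\in I\cap\sigma(v)}\mathcal H_lv .$$

Lemma 2.2(c) gives a vector $u$ with

$$\operatorname{range}H_I\subseteq E(u)\subseteq W_{N^2[I\cap\sigma(v)]},$$

and so $\rho(u)\le\Delta^2|\sigma(v)|\le\Delta^5$. It gives a corresponding vector $u'$ for $J$. The sets $N^2[I]$ and $N^2[J]$ are disjoint, so $E(u)\cap E(u')=\{0\}$. Thus $(u,u')$ splits $H$, contrary to $H$ being final. □

## 3. Search directions and solution algorithm

From now on (A1) and (A2) are both assumed. After an affine change of variables, $x_1^*=0$ and $Q$ is the identity matrix $I_n$. The hidden basis is transformed accordingly, and $G$ and $G^+$ do not change. Theorem 2.2 then gives $m\le n^2$ vectors such that

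$$\nabla^2f(x)\in I_n+\operatorname{span}\{z_jz_j^T:1\le j\le m\}\qquad\text{for all }x. \tag{3.1}$$

Let $Z=\operatorname{span}\{z_j\}$. If $h\perp Z$, then $\nabla^2f(y)h=h$ for all $y$. Since $\nabla f(0)=0$, this gives $h^T\nabla f(y)=h^Ty$, and hence

$$f(x+h)=f(x)+\tfrac12\|h\|^2\qquad(x\in Z,\ h\perp Z). \tag{3.2}$$

By (A2) and (3.2), a global minimizer $x^\#$ exists, lies in $Z$, and satisfies $\|x^\#\|\le R$. If $m=0$, then $x^\#=0$, so we assume $m\ge1$.

Let $\beta$ be a known upper bound on the size of a ball of radius $\ell$ in $G$. One may always take $\beta=\Delta^\ell$.

### 3.1. SEARCH SUBSPACES

For $J\subseteq\{1,\dots,m\}$, put

$$U_J=\{d\in Z:z_j^Td=0\text{ for all }j\notin J\}.$$

This space is computable and has dimension at most $|J|$. The next theorem shows that these spaces can replace the unknown coordinate directions.

**Theorem 3.1.** *Let $x\in Z$, and let $v$ be a combination of at most $q$ hidden basis vectors. Then there are a set $J$ with $|J|\le q\beta^2$ and a vector $d\in U_J$ such that $f(x+d)\le f(x+v)$.*

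*Proof.* If $i$ is in the support of $z_j$, then $z_jz_j^T\in\operatorname{Sym}(W_{N^\ell[i]})$. By linear independence, this happens for at most $\beta^2$ values of $j$. Hence $J=\{j:z_j^Tv\ne0\}$ has at most $q\beta^2$ elements. The orthogonal projection $d$ of $v$ onto $Z$ lies in $U_J$, and (3.2) gives the inequality. □

### 3.2. A TREE FORM OF THE OBJECTIVE FUNCTION

Section 2 did not use the constant part of the Hessian. That part now enters through the inner products of the $z_j$. For $S\subseteq\{1,\dots,m\}$, define

$$\lambda(S)=\operatorname{rank}\,(z_i^Tz_j)_{i\in S,\ j\notin S}.$$

This function is symmetric under complementation and submodular [19, Section 6]. Also $\lambda(\emptyset)=0$ and $\lambda(\{j\})\le1$.

A *branch decomposition* is a tree with leaves $1,\dots,m$ and inner nodes of degree three. Its *width* is the largest $\lambda(S)$ over the sets $S$ of leaves cut off by an edge. For integer-valued functions with the properties just listed, Oum and Seymour [19] proved the following (see also [16, Theorem 5.3]). Given $w_0$, one can find a branch decomposition of width at most $3w_0+1$, or conclude that none of width at most $w_0$ exists, with $2^{O(w_0)}m^{O(1)}$ operations and evaluations of $\lambda$.

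The next lemma is a form of the known fact that separators bound the ranks of blocks of an inverse matrix [20].

**Lemma 3.1.** *Suppose that $I\cup I'=\{1,\dots,n\}$ and that no edge of $G^+$ joins $I\setminus I'$ to $I'\setminus I$. Then the bilinear form $z^Tz'$ on $W_I\times W_{I'}$ has rank at most $|I\cap I'|$.*

*Proof.* Let $i\in I\setminus I'$. For $j\notin I$ we have $e_i^Te_j=e_i^T\nabla^2f(0)e_j=0$, so $e_i\in W_I$. Also $e_i\perp W_{I'}$, because $i\notin I'$. The rank is therefore at most $|I|-|I\setminus I'|$. □

**Theorem 3.2.** *Let $G^+$ have treewidth $k$, and put $w=3(k+1)\beta+1$. Given the $z_j$, one can compute in $2^{O(w)}n^{O(1)}$ operations a rooted binary tree with $2m-1$ nodes, and subspaces $B_t\perp C_t$ for its nodes, with the following properties.*

1. *$Z$ is the orthogonal sum of the $C_t$, and $\dim B_t+\dim C_t\le2w$.*
2. *Let $P_t$ be the orthogonal projector onto $B_t$. Given any $c_t\in C_t$, put $b_{\rm root}=0$ and $b_a=P_a(b_t+c_t)$ for each child $a$ of $t$. Then $b_t=P_tx$ for $x=\sum_tc_t$, and*

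$$f(x)=f(0)+\sum_t\,[f(b_t+c_t)-f(b_t)]. \tag{3.3}$$

*Proof.* Suppose first that $m\ge2$. Take a tree decomposition of $G^+$ of width $k$. By duplicating nodes, we may assume that it has maximum degree three and has, for each $j$, a separate leaf whose bag meets the support of $z_j$. Label that leaf $j$. Pruning unlabelled leaves and suppressing nodes of degree two gives a branch decomposition.

Each of its cuts $S$ comes from an edge of the tree decomposition. Let $K,K'$ be the unions of the bags on the two sides of that edge. Then $|K\cap K'|\le k+1$, and no edge of $G^+$ joins $K\setminus K'$ to $K'\setminus K$. Put $T=N^\ell[K\cap K']$.

For $j\in S$, the support of $z_j$ meets $K$ and has diameter at most $\ell$. Every path leaving $K$ passes through $K\cap K'$, so $z_j\in W_{K\cup T}$. Similarly, $z_j\in W_{K'\cup T}$ for $j\notin S$. Lemma 3.1 gives

$$\lambda(S)\le|T|\le(k+1)\beta .$$

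Running the algorithm of Oum and Seymour for $w_0=1,2,\dots$ therefore finds a branch decomposition of width at most $w$. Subdivide one edge and take the new node as the root. If $m=1$, use a single node.

The remaining construction is an orthogonal version of the tree realization of a linear code [7]. Let $S_t$ be the set of leaves below $t$. Writing $\ominus$ for the orthogonal complement within a space, put

$$Z_t=\operatorname{span}\{z_j:j\in S_t\},\qquad A_t=\{c\in Z_t:z_j^Tc=0\text{ for }j\notin S_t\},\qquad B_t=Z_t\ominus A_t .$$

Then $\dim B_t=\lambda(S_t)\le w$ and $A_{\rm root}=Z$. If neither of $t,t'$ is an ancestor of the other, then $A_{t'}\perp Z_t$.

At a leaf put $C_t=A_t$, so that $\dim B_t+\dim C_t=1$. If $t$ has children $a,a'$, then $A_a$ and $A_{a'}$ are orthogonal subspaces of $A_t$, and we put $C_t=A_t\ominus(A_a\oplus A_{a'})$. Since $Z_t=Z_a+Z_{a'}$,

$$B_t\oplus C_t=Z_t\ominus(A_a\oplus A_{a'})=B_a+B_{a'}. \tag{3.4}$$

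This proves the first property. It also gives $B_a\subseteq B_t\oplus C_t$, from which $b_t=P_tx$ follows by induction from the root.

For $c\in A_t$ and $h\perp Z_t$, equation (3.1) gives $c^T\nabla^2f(y)h=0$ for all $y$. Thus $f(y+c)-f(y)$ depends on $y$ only through its projection onto $Z_t$.

Build $x$ by adding the $c_t$ one at a time, parents before children. Just before $c_t$ is added, the partial sum contains the terms of all proper ancestors of $t$, which are orthogonal to $A_t$. Its other terms are orthogonal to $Z_t$, and all missing terms are orthogonal to $B_t$. Its projection onto $Z_t$ is therefore $P_tx=b_t$. Adding $c_t$ changes $f$ by $f(b_t+c_t)-f(b_t)$, which proves (3.3). □

### 3.3. ALGORITHM

In each subspace used below, fix an orthonormal basis. The *$\delta$-grid* consists of the points whose coordinates are integer multiples of $\delta/\sqrt n$. Let $[y]$ denote rounding toward zero to this grid, so that $\|[y]\|\le\|y\|$ and $\|y-[y]\|\le\delta$. In dimension $d$, at most $(1+4R\sqrt n/\delta)^d$ grid points have norm at most $2R$.

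The algorithm has a *tree version*, with tolerance $\varepsilon>0$, and a *cycle version*, with tolerance $\gamma>0$ and block size $q\ge1$.

1. Change variables so that $x_1^*=0$ and $Q=I_n$.
2. Compute $\mathcal H$ from Hessians near $0$, and compute $z_1,\dots,z_m$. If $m=0$, return $0$. Otherwise go to 3 for the tree version, or to 5 for the cycle version.
3. Compute the tree of Theorem 3.2. Set $\omega:=2m-1$ and $\delta:=\min\{R/(2\omega),\ \varepsilon/(10L\omega^2)\}$.
4. From the leaves upward, compute for each grid point $b\in B_t$ with $\|b\|\le2R$
$$V_t(b)=\min_c\Big\{f(b+c)-f(b)+\sum_{a\text{ child of }t}V_a\big([P_a(b+c)]\big)\Big\}.$$
Here $c$ ranges over the grid points of $C_t$ with $\|c\|\le R$, and $V_a=+\infty$ at points of norm greater than $2R$. Trace back minimizers $\hat c_t$ from $V_{\rm root}(0)$, and return $\hat x=\sum_t\hat c_t$.
5. Set $x:=0$ and $\delta:=\gamma/(2L)$.
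6. Evaluate $f(x+d)$ at all grid points $d\in U_J$ with $\|d\|\le2R$ and $|J|\le q\beta^2$.
   - (a) If some $d$ gives $f(x+d)\le f(x)-\gamma/2$, set $x:=x+d$ and repeat 6.
   - (b) Otherwise return $\hat x=x$.

Step 4 is nonserial dynamic programming [5]. Its transitions are orthogonal projections, so grid errors are not amplified, however badly conditioned the hidden basis is. Step 6 plays the role of the escape phase of a filled function method. Any local descent within $Z$ may be inserted after a move without affecting the accuracy guarantees.

**Theorem 3.3.** *Assume (A1) and (A2), and let $G^+$ have treewidth $k$, which need not be known. With probability one, the tree version returns $\hat x$ with $f(\hat x)\le\min f+\varepsilon$ after*

$$n^{O(\Delta^8)}+(n+LR/\varepsilon)^{O((k+1)\beta)}$$

*operations.*

*Proof.* Consider two families $c_t,c_t'\in C_t$ of norm at most $R$ with $\|c_t-c'_t\|\le\delta$. Let $b_t$ be obtained from the first by the exact recursion of Theorem 3.2. Let $b'_t$ be obtained from the second by the rounded recursion of Step 4.

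The difference grows by at most $2\delta$ along each edge, so $\|b_t-b'_t\|\le2\omega\delta\le R$. If all $\|b_t'\|\le2R$, then $b_t$, $b_t+c_t$, $b'_t$ and $b'_t+c'_t$ have norm at most $4R$. The sum in (3.3) and its primed counterpart then differ by at most

$$\omega L(4\omega\delta+\delta)\le5L\omega^2\delta\le\varepsilon/2 .$$

First let the $c_t$ be the components of $x^\#$, and let $c'_t=[c_t]$. Then $\|b_t\|=\|P_tx^\#\|\le R$, so $\|b_t'\|\le2R$. Hence

$$V_{\rm root}(0)\le f(x^\#)-f(0)+\varepsilon/2 .$$

Next take $c_t=c_t'=\hat c_t$. This gives $f(\hat x)-f(0)\le V_{\rm root}(0)+\varepsilon/2$, and the accuracy follows.

Each node requires at most $(1+4R\sqrt n/\delta)^{2w}$ pairs $(b,c)$, and $\omega\le2n^2$. Together with Theorems 2.2 and 3.2, this gives the operation count. □

If $f(\hat x)<f(x_1^*)$, the single ray from $x_1^*$ through $\hat x$ reaches a lower point. Otherwise $x_1^*$ is already $\varepsilon$-optimal. Theorem 3.3 thus supplies both a search direction and a stopping rule.

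The cycle version needs no bound on the treewidth.

**Theorem 3.4.** *Assume (A1) and (A2). With probability one, the cycle version stops after $n^{O(\Delta^8)}+(n+LR/\gamma)^{O(q\beta^2)}$ operations. Its output satisfies $f(\hat x+v)\ge f(\hat x)-\gamma$ whenever $v$ is a combination of at most $q$ hidden basis vectors.*

*Proof.* All iterates lie in $Z$ and in the level set of (A2). Since $f(0)-\min f\le LR$, there are at most $2LR/\gamma$ moves. Each pass through Step 6 examines at most $(m+1)^{q\beta^2}$ grids of dimension at most $q\beta^2$.

Suppose that $f(\hat x+v)<f(\hat x)-\gamma$. Theorem 3.1 gives a vector $d$ in one of the spaces searched, with $f(\hat x+d)<f(\hat x)-\gamma$. Both $\hat x$ and $\hat x+d$ lie in the level set, so $\|d\|\le2R$. Then $f(\hat x+[d])<f(\hat x)-\gamma/2$, and the algorithm would not have stopped. □

For lattice problems this condition implies near global optimality. The argument follows the shifting technique [12] and the analysis of local search by partitions [18].

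Identify the indices with distinct points of $\mathbb Z^\nu$, and let $\Lambda_i$ consist of $i$ and the indices that are its nearest lattice neighbors. Suppose that, in unknown affine coordinates $y$, the objective is $F(y)=\sum_iF_i(y)$, where $F_i$ depends only on the $y_j$ with $j\in\Lambda_i$. Then (A1) holds with $\Delta=(2\nu+1)^2$. Suppose also that, for some function $\psi\ge0$ and a known constant $\kappa\ge1$,

$$|F_i(y)|\le\kappa\sum_{j\in\Lambda_i}\psi(y_j),\qquad F(y)\ge\sum_i\psi(y_i)\qquad\text{for all }y. \tag{3.5}$$

**Theorem 3.5.** *Assume this lattice form, (3.5) and (A2). Fix $\nu$, $\kappa$ and $\eta\in(0,1]$. With probability one, the cycle version with suitable $q$ and $\gamma$ returns $\hat x$ such that*

$$f(\hat x)\le(1+\eta)\min f+\varepsilon$$

*after a number of operations polynomial in $n$ and $LR/\varepsilon$.*

*Proof.* Put $g=2\nu+1$, $h=\lceil9g^3\kappa/\eta\rceil$, $q=h^\nu$ and $\gamma=\varepsilon/(2n)$. Let $y$ and $y^\#$ be the hidden coordinates of $\hat x$ and $x^\#$.

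Partition $\mathbb Z^\nu$ into cubes of side $h$, with a uniformly random shift. For each cube $a$ containing an index, let $y^a$ agree with $y^\#$ on that cube and with $y$ elsewhere. Theorem 3.4 gives

$$-n\gamma\le\sum_a[F(y^a)-F(y)].$$

If $\Lambda_i$ lies in one cube, then $F_i$ contributes $F_i(y^\#)-F_i(y)$ to the right side. Otherwise $\Lambda_i$ meets at most $g$ cubes. By (3.5), the contribution then differs from that value by at most $3g\kappa\Psi_i$, where

$$\Psi_i=\sum_{j\in\Lambda_i}[\psi(y_j)+\psi(y_j^\#)].$$

The second case has probability at most $2\nu/h$, and $\sum_i\Psi_i\le g[F(y)+F(y^\#)]$. Taking expectations gives

$$F(y)-F(y^\#)\le n\gamma+\frac{3g^3\kappa}{h}[F(y)+F(y^\#)]\le\frac\varepsilon2+\frac\eta3[F(y)+F(y^\#)].$$

Since $F\ge0$ and $\eta\le1$, rearranging proves the claim. The operation count is that of Theorem 3.4. □

## 4. Examples

The following examples are worked out analytically. In each, $f(x)=F(Ax+a)$, where the invertible matrix $A$ and the vector $a$ are unknown.

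**Problem 1** (the $n$-dimensional test function of [21], with $n\ge4$).

$$F(y)=\frac\pi n\Big[10\sin^2\pi y_1+\sum_{i=1}^{n-1}(y_i-1)^2(1+10\sin^2\pi y_{i+1})+(y_n-1)^2\Big].$$

Here $G=G^+$ is a path and $\Delta=3$. The functions $\cos2\pi y_1$, $y_{i-1}^2\cos2\pi y_i$ and $y_i\sin2\pi y_{i+1}$ occur, up to symmetry, only in the Hessian entries $(1,1)$, $(i,i)$ and $(i,i+1)$, respectively. In hidden coordinates, $\mathcal H$ is therefore the space of all symmetric tridiagonal matrices.

It follows that $E(v)=W_{N[I]}$, where $I$ indexes the nonzero hidden coordinates of $v$. Every $z_j$ is thus supported on at most three consecutive indices. Order the $z_j$ by the least index in their supports. Lemma 3.1 gives $\lambda\le3$ on every initial segment, so the computed tree has width at most $10$. Given the data in (A2), the tree version is polynomial in $n$ and $LR/\varepsilon$, with a bound independent of $A$.

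**Problem 2** (a cubic ring, illustrating Section 2).

$$F(y)=\sum_{i\in\mathbb Z/n\mathbb Z}(y_{i+1}-y_i)^3 .$$

Let $t_i$ be the gradient of $y_{i+1}-y_i$. Then $\mathcal H=\{\sum_ic_it_it_i^T:\sum_ic_i=0\}$. If $v$ is the sum of the hidden basis vectors along any proper arc, then $E(v)=\operatorname{span}\{t_a,t_b\}$, where $a,b$ are the two ends. Thus $\rho(v)=2$ however far apart the ends are. The matrix $t_at_a^T-t_bt_b^T$ has many decompositions into two rank-one terms, and most of them mix the ends. The splitting in Theorem 2.2 excludes these when the ends are distant.

**Problem 3** (quartic lattice energies). Let each $F_i$ be any quartic polynomial in the variables of $\Lambda_i\subset\mathbb Z^3$, with uniformly bounded coefficients and $F_i(y)\ge1+y_i^4$. Then (3.5) holds with $\psi(t)=1+t^4$ and a constant $\kappa$. Given the data in (A2), Theorem 3.5 applies to the dense polynomial $f$.

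## 5. Conclusions

For analytic functions with hidden sparsity of bounded degree, the global structural information called for in [21] is contained in the Hessians near a single point. It can be extracted in polynomially many exact operations. Given (A2), it leads to $\varepsilon$-global minimization at bounded treewidth, and to an approximation scheme for lattice problems satisfying (3.5).

Three limitations remain. First, the degree bound is essential to Lemma 2.2, and we have not settled whether bounded treewidth alone suffices for arbitrary polynomials. Second, Theorem 2.1 does not make the constant Hessian entries sparse; Section 3 handles them by other means. Third, the algorithms use exact rank decisions and have very large exponents. We claim neither a bound on bit complexity nor practical efficiency, and a numerically stable version is the natural next problem.
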